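\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}

\title{Exact Convergence Rates for Time-Averages of Randomized Affine Dynamics that are Stable in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized affine dynamics over networks typically keep oscillating, and the equilibrium of the expected dynamics is estimated by time-averaging. We determine the accuracy of this estimate when the coefficients are i.i.d.\ and integrable and the expected update matrix is Schur stable. The results cover the average of the whole state. They also cover the average of a linear output, such as one node sampled on its own clock, provided that the samples do not telescope on an invariant subspace. For $1\le p<2$, the error after $k$ steps is almost surely $o(k^{1/p-1})$ from all reachable initial conditions if and only if the reachable and observable part of the system has finite $p$-th moments and $p$-radius smaller than one. For $p=2$, this condition is necessary and sufficient both for the central limit theorem and for the law of the iterated logarithm. We assume no positivity, invertibility, irreducibility, or pathwise contraction. These results sharpen the ergodicity theorem of Ravazzi, Frasca, Tempo, and Ishii, whose statement turns out to fail for some signed matrices.
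\end{abstract}

\section{Introduction}

Random updates allow a network algorithm to run without synchronization, but they often leave the state in permanent oscillation. Ravazzi, Frasca, Tempo, and Ishii~\cite{RFTI} proposed to remove the oscillations by time-averaging. Their main theorem concerns affine dynamics with independent and identically distributed (i.i.d.) coefficients. It asserts that, if the expected dynamics is stable, the time-averages converge almost surely to its equilibrium.

That theorem gives no rate. Moreover, its proof replaces the absolute values of the entries of a matrix product by the entries themselves, and thus applies to nonnegative matrices. For signed matrices the statement is false, as we show in Section~\ref{sec:loc2}.

In this work, we keep the hypothesis of~\cite{RFTI} and find necessary and sufficient conditions for time-averaging to reach a given accuracy. The conditions involve the $p$-radius, that is, the growth rate of the $L^p$ norms of the random matrix products, computed on the part of the system which is excited by the noise and seen by the observer. The observer may average the whole state. It may also average a single node, or another linear output, at random times, as long as its samples do not telescope. The range $1\le p<2$ governs almost sure rates, and $p=2$ governs Gaussian fluctuations. If the condition fails, the corresponding almost sure property has probability zero from every initial condition. If it holds, the property holds from all reachable initial conditions, and from all initial conditions when the Lyapunov exponent is negative.

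A first line of related work concerns stationarity. A negative top Lyapunov exponent, with logarithmic moments, gives a unique invariant distribution~\cite{Brandt,DF}. It is also necessary for a nonanticipative stationary solution when there is no proper invariant affine subspace~\cite{BP}. This exponent does not determine the behavior of time-averages, because the invariant distribution can have heavy tails~\cite{Kesten}.

A second line, the closest to ours, studies the sums of the states in the heavy-tailed regime. Stable and Gaussian limits are obtained in~\cite{BDG} for similarities, in~\cite{DMMZ} under irreducibility and density conditions, and in~\cite{GGL} under strong irreducibility and proximality. These papers assume invertible matrices, a negative Lyapunov exponent, and moments beyond the tail index. Where they apply, they identify the limit laws, which we do only in the Gaussian case. Their structural assumptions, however, exclude updates that overwrite a coordinate and networks with a cascade structure.

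A third line is based on second moments. Central limit theorems are known for maps that contract on average~\cite{HH}. Error bounds and Gaussian limits for averaged linear stochastic approximation are known for suitably small constant step-sizes~\cite{LS,Mou}. These conditions are sufficient ones. A recent converse~\cite{Tai} characterizes the existence of the stationary covariance of Markov-switching recursions by a Kronecker spectral radius. It assumes a negative Lyapunov exponent and an excitation condition, and does not address time-averages.

The sufficiency of our conditions follows from classical martingale theory. Our contribution is their necessity, which to our knowledge has not been published in this generality. When the update matrices vanish, we recover the classical converses of Kolmogorov, Marcinkiewicz--Zygmund, and Strassen for i.i.d.\ sums~\cite{Stoutbook}. For related converses on stationary martingales, which we do not use, see~\cite{EJ,Steiger}. The proofs employ Gordin's martingale decomposition~\cite{Gordin} and the stopping arguments of L\'evy and Ottaviani, which Grincevi\v{c}ius adapted to scalar recursions~\cite{Grin}. Two further steps make them work for arbitrary matrices. We simulate a reset of the state by a signed combination of boundedly many updates, and we apply a square function inequality once in each direction of time.

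\subsection{Paper outline}
Section~\ref{sec:model} describes the dynamics, the observers, and two examples. Section~\ref{sec:main} states the results and applies them to the examples. Section~\ref{sec:concl} discusses their limits, and the Appendices prove the two theorems.

\subsection{Notation and preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and other norms, and $t^+=\max\{t,0\}$. The vectors $e_i$ form the canonical basis, and $\1=\sum_ie_i$. A matrix is Schur stable if its spectral radius is less than one. Initial conditions are deterministic. A subspace is \emph{invariant} if the random update matrix maps it into itself almost surely. The letter $K$ denotes a finite constant which may change between occurrences and does not depend on time indices.

\section{Randomized affine dynamics and their averages}\label{sec:model}

On a network with $n$ nodes, consider the dynamics
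\begin{equation}\label{eq:dyn}
x(k+1)=P(k)x(k)+u(k),\qquad x(k)\in\R^n .
\end{equation}
An \emph{observer} consists of a matrix $C\in\R^{d\times n}$ and of variables $\omega(k)\in\{0,1\}$ which mark its sampling times. It computes
\[
\hat x(k)=\frac1{\nu(k)}\sum_{\ell=0}^{k-1}\omega(\ell)Cx(\ell),\qquad \nu(k)=\sum_{\ell=0}^{k-1}\omega(\ell),
\]
with $\hat x(k)=0$ if $\nu(k)=0$. The \emph{global} observer has $C=I$ and $\omega\equiv1$. A node $i$ that uses a local clock has $C=e_i^\top$. The following assumption is in force throughout.

\begin{assumption}[Stability in expectation]\label{ass}
The triples $(P(k),u(k),\omega(k))$ are i.i.d.\ with finite first moments. The matrix $\bar P=\Exp[P(k)]$ is Schur stable, and $\bar\omega=\Exp[\omega(k)]>0$.
\end{assumption}

The hypothesis of~\cite{RFTI} is that $\bar P=(1-\alpha)I+\alpha P$ for some Schur stable $P$ and $\alpha\in(0,1]$, which is equivalent to Schur stability of $\bar P$. Let $x^\star=(I-\bar P)^{-1}\Exp[u(k)]$. The deviation $y(k)=x(k)-x^\star$ satisfies
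\begin{equation}\label{eq:y}
y(k+1)=P(k)y(k)+\xi(k),
\end{equation}
where $\xi(k)=P(k)x^\star+u(k)-x^\star$ has mean zero. The cumulated error is
\[
s(k)=\sum_{\ell=0}^{k-1}\omega(\ell)Cy(\ell)=\nu(k)\big(\hat x(k)-Cx^\star\big),
\]
and $\nu(k)/k\to\bar\omega$ almost surely. We put $\Phi(k,m)=P(k-1)\cdots P(m)$, with $\Phi(m,m)=I$. The top Lyapunov exponent is $\gamma=\inf_{k\ge1}k^{-1}\Exp\log\|\Phi(k,0)\|$.

Let $\cR$ be the smallest invariant subspace that contains $\xi(0)$ almost surely. We call the points of $x^\star+\cR$ \emph{reachable}. Let $\cN$ be the largest invariant subspace of $\ker C$. The reachable and observable part of the system is
\[
\X=\cR/(\cR\cap\cN).
\]
We fix a Euclidean norm on $\X$ and use the subscript $\X$ for the induced maps and vectors. The $p$-radius~\cite{Protasov} of this part is
\[
\rho_p=\inf_{k\ge1}\big(\Exp\|\Phi_\X(k,0)\|^p\big)^{1/(pk)},
\]
with $\rho_p=0$ if $\X=\{0\}$. Our criterion is
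\begin{equation}
\Exp|\xi_\X(0)|^p+\Exp\|P_\X(0)\|^p<\infty\quad\text{and}\quad\rho_p<1.\tag{$\mathrm C_p$}
\end{equation}
It becomes stronger as $p$ grows. It reduces to $\rho_p<1$ if $p=1$, or if the coefficients take finitely many values. When the second moments are finite, $\rho_2^2$ is the spectral radius of $\Exp[P_\X(0)\otimes P_\X(0)]$.

Next, define
\[
G=\bar\omega\,C(I-\bar P)^{-1},\qquad L(k)=\omega(k)C+G\big(P(k)-I\big),
\]
so that $\Exp[L(k)]=0$. Since $(I-\bar P)^{-1}$ is a polynomial in $\bar P$, the maps $C$, $G$, $L(k)$ all vanish on $\cN$ and are well defined on $\X$. Where $L(k)$ vanishes, we have $\omega(k)Cv=Gv-GP(k)v$, and the samples of the unforced motion form a telescoping sum. We say that the observer is \emph{non-telescoping} if $\{0\}$ is the only invariant subspace of $\X$ on which $L(0)=0$ almost surely. An observer is \emph{admissible} if it is global or non-telescoping.

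\begin{remark}[Non-telescoping observers]
Every output $C$ is non-telescoping if $\bar\omega<1$ and $\omega(k)$ is independent of $P(k)$. The same is true if $(P(k),\omega(k))=(I,1)$ has positive probability. In both cases, $L(0)v=0$ almost surely forces $Cv=0$, and no nonzero invariant subspace of $\X$ lies in $\ker C$.
\end{remark}

\subsection{Sensor localization}\label{sec:loc}
Take a connected simple graph with $n\ge3$ nodes, oriented edge set $\mathcal E$, incidence matrix $A$, and Laplacian $\mathcal L=A^\top A$. Each edge $(i,j)$ carries a measurement $\beta_{ij}$ of a difference of positions. The gossip algorithm of~\cite{RFTI} draws an edge uniformly at each time and uses
\[
P(k)=\big(I-g\,ww^\top\big)\big(I-\tfrac1n\1\1^\top\big),\qquad u(k)=g\beta_{ij}w,
\]
where $w=e_i-e_j$ and $g>0$ is a gain. On $\1^\perp$ we have $\bar P=I-g\mathcal L/|\mathcal E|$. Thus $\bar P$ is Schur stable exactly when
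\[
g<\bar g:=2|\mathcal E|/\lambda_{\max}(\mathcal L),
\]
and then $x^\star=\mathcal L^\dagger A^\top\beta$ is the least-squares solution. Note that $\bar g\ge2(n-1)/n>1$, and that $\bar g=n-1$ for the complete graph.

\subsection{A cascade with random resets}\label{sec:casc}
Let $a_1,\dots,a_n\in(0,2)$ and $x_0\equiv1$, and consider
\[
x_i(k+1)=a_i\theta_i(k)x_i(k)+x_{i-1}(k),\qquad i=1,\dots,n,
\]
where the $\theta_i(k)$ are independent and uniform on $\{0,1\}$. The matrices $P(k)$ are nonnegative, triangular, and often singular. The matrix $\bar P$ has eigenvalues $a_i/2$, so it is Schur stable. Each node averages its own state.

\section{Exact conditions for the accuracy of time-averages}\label{sec:main}

We begin with almost sure convergence and its rate.

\begin{theorem}[Almost sure rates]\label{thm:rates}
Let Assumption~\ref{ass} hold, let the observer be admissible, and let $1\le p<2$. The following are equivalent:
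\begin{enumerate}
\item condition $(\mathrm C_p)$ holds;
\item for every $x(0)\in x^\star+\cR$, almost surely
\[
\lim_{k\to\infty}k^{1-1/p}\big(\hat x(k)-Cx^\star\big)=0;
\]
\item for some $x(0)\in\R^n$, with positive probability, $\hat x(k)$ converges (if $p=1$), or $k^{1-1/p}(\hat x(k)-Cx^\star)$ is bounded (if $p>1$);
\item for some $x(0)\in\R^n$, $\Exp|s(k)/k|^p\to0$.
\end{enumerate}
\end{theorem}

Under $(\mathrm C_2)$, let $\Sigma$ be the unique solution of $\Sigma=\Exp[P_\X\Sigma P_\X^\top]+\Exp[\xi_\X\xi_\X^\top]$, with all coefficients taken at time $0$, and put
\[
\Gamma=\bar\omega^{-2}\big(\Exp[L\Sigma L^\top]+G\,\Exp[\xi_\X\xi_\X^\top]\,G^\top\big).
\]

\begin{theorem}[Gaussian fluctuations]\label{thm:gauss}
Let Assumption~\ref{ass} hold and let the observer be admissible. The following are equivalent:
\begin{enumerate}
\item condition $(\mathrm C_2)$ holds;
\item for every $x(0)\in x^\star+\cR$, we have $\Exp|s(k)|^2=O(k)$, the vector $\sqrt k(\hat x(k)-Cx^\star)$ converges in distribution to a centered Gaussian, and, if $\Gamma$ denotes its covariance, for each $c\in\R^d$ almost surely
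\[
\limsup_{k\to\infty}\frac{\sqrt k\,c^\top(\hat x(k)-Cx^\star)}{\sqrt{2\log\log k}}=\sqrt{c^\top\Gamma c}\,;
\]
\item for some $x(0)\in\R^n$, the sequence $\sqrt k(\hat x(k)-Cx^\star)$ is tight;
\item for some $x(0)\in\R^n$, with positive probability, $\hat x(k)-Cx^\star=O(\sqrt{\log\log k/k})$;
\item for some $x(0)\in\R^n$, $\Exp|s(k)/k|^2\to0$.
\end{enumerate}
When they hold, $\Gamma$ is given by the formula above.
\end{theorem}

For the global observer, item 5 is the mean-square ergodicity of~\cite{RFTI}, which is therefore equivalent to the central limit theorem. The proofs are given in the Appendices, where we also obtain the following complement.

\begin{proposition}[Other observers and initial conditions]\label{prop:all}
In both theorems, item 1 implies item 2 for every observer, admissible or not. If in addition $\gamma<0$, the almost sure and distributional conclusions of item 2 hold for every $x(0)\in\R^n$.
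\end{proposition}

If $P(k)$ is nonnegative, then $\Exp\|\Phi(k,0)\|\le\1^\top\bar P^k\1$ decays exponentially. Hence $\gamma<0$, and $(\mathrm C_1)$ holds for every observer. This recovers the ergodicity proved in~\cite{RFTI}. Together, the two theorems also determine the exponent of convergence.

\begin{corollary}[Exact exponent]\label{cor:exp}
Let the observer be admissible, let $\X\ne\{0\}$, and assume $(\mathrm C_1)$. Put $p^\star=\sup\{p\in[1,2]:(\mathrm C_p)\text{ holds}\}$. For every $x(0)\in x^\star+\cR$, almost surely
\[
\limsup_{k\to\infty}\frac{\log|\hat x(k)-Cx^\star|}{\log k}=\frac1{p^\star}-1 .
\]
\end{corollary}
\begin{IEEEproof}
The upper bound is item 2 of Theorem~\ref{thm:rates}. If $p^\star<2$, item 3 of that theorem fails for all $p\in(p^\star,2)$, which gives the lower bound. If $p^\star=2$ and $(\mathrm C_2)$ fails, we use item 4 of Theorem~\ref{thm:gauss} in the same way. If $(\mathrm C_2)$ holds, it suffices to check that $\Gamma\ne0$. The matrix $\Sigma$ is positive definite on $\X$, by the definition of $\cR$. So $\Gamma=0$ would give $L(0)=0$ on $\X$ and $G\xi(0)=0$ almost surely. The first is impossible for a non-telescoping observer, and the second for the global one.
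\end{IEEEproof}

\begin{remark}[Admissibility cannot be dropped]
Let $x_1(k+1)=\epsilon(k)x_1(k)+1$ and $x_2(k+1)=x_1(k)$, with independent symmetric signs $\epsilon(k)$. Take $C=(1,-1)$ and $\omega\equiv1$. Then $\X=\R^2$ and $\rho_1=1$. Yet $s(k)=x_1(k-1)-x_2(0)$, and $x_1(k)$ is a simple random walk up to sign, so $\hat x(k)\to0=Cx^\star$ almost surely.
\end{remark}

\begin{remark}[Markovian switching]
Suppose that $(P(k),u(k))=(P_{\theta(k)},u_{\theta(k)})$, where $\theta(k)$ is a finite, irreducible, aperiodic chain with transition probabilities $\pi_{ab}$. Write $\theta(k+1)=f_k(\theta(k))$ with i.i.d.\ random maps $f_k$. The indicators of the events $\{\theta(k)=a\}$, with one of them eliminated, and the products of all these indicators with $x(k)$ obey a recursion~\eqref{eq:dyn} with i.i.d.\ coefficients. Its expected matrix is Schur stable if the block matrix $(\pi_{ab}P_a)_{b,a}$ is. In that case both theorems apply to the enlarged state, whose equilibrium takes the place of $x^\star$.
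\end{remark}

\subsection{Sensor localization (cont'd)}\label{sec:loc2}
The algorithm is studied in~\cite{RFTI} for $g<1$. This range is the largest possible, although the expected dynamics remains stable up to $\bar g$.

\begin{corollary}[Threshold for the gain]
Assume that $\beta$ is not in the range of $A$. If $0<g<1$, then for every observer and every $x(0)$ the estimate $\hat x(k)$ converges almost surely to $Cx^\star$ and satisfies the central limit theorem. If $1\le g<\bar g$, then for every $x(0)$ the global time-average almost surely fails to converge.
\end{corollary}
\begin{IEEEproof}
We have $\xi(k)=g(\beta_{ij}-x^\star_i+x^\star_j)w$, so that $\{0\}\ne\cR\subseteq\1^\perp$. For $v\in\1^\perp$,
\[
|P(k)v|^2=|v|^2-2g(1-g)(v_i-v_j)^2 .
\]
If $g<1$, connectivity gives $\Exp|P(k)v|^2\le\lambda|v|^2$ with $\lambda<1$. Since $P(k)$ maps $\R^n$ into $\1^\perp$, both $(\mathrm C_2)$ and $\gamma<0$ hold, and Proposition~\ref{prop:all} applies. If $g\ge1$, then $|P(k)v|\ge|v|$ on $\cR$. Hence $\rho_1\ge1$ for the global observer, and Theorem~\ref{thm:rates} applies.
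\end{IEEEproof}

The gains $1\le g<\bar g$ satisfy all the hypotheses of~\cite[Theorem~1]{RFTI} and contradict its conclusion.

\subsection{A cascade with random resets (cont'd)}
In this example, the accuracy varies from node to node.

\begin{corollary}[Rates along the cascade]
Let $A_i=\max_{j\le i}a_j$. For every $x(0)$, the time-average $\hat x_i(k)$ of node $i$ satisfies almost surely
\[
\limsup_{k\to\infty}\frac{\log|\hat x_i(k)-x^\star_i|}{\log k}=\max\{\log_2A_i,\tfrac12\}-1 .
\]
The sequence $\sqrt k(\hat x_i(k)-x_i^\star)$ is tight if and only if $A_i<\sqrt2$.
\end{corollary}
\begin{IEEEproof}
The components $\xi_j(k)=a_j(\theta_j(k)-\frac12)x_j^\star$ are independent and nondegenerate, so $\cR=\R^n$. For $C=e_i^\top$, the space $\X$ consists of the first $i$ coordinates. With $\omega\equiv1$ we have $L(k)=G(P(k)-\bar P)$. The first $i$ entries of $G$ are positive, and $P(k)-\bar P$ is diagonal with independent nondegenerate entries. Hence the observer is non-telescoping. Each entry of $\Phi_\X(k,0)$ is a sum of $O(k^{i-1})$ products of at least $k-i$ independent diagonal entries, and each diagonal entry is a single such product. Therefore $\rho_p=2^{-1/p}A_i$. We conclude by Corollary~\ref{cor:exp} and Theorem~\ref{thm:gauss}.
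\end{IEEEproof}

Thus the mean-square rate $O(1/k)$ mentioned in the conclusions of~\cite{RFTI} does not follow from stability in expectation, even for nonnegative matrices.

\section{Concluding remarks}\label{sec:concl}
For admissible observers, stability in expectation identifies the only possible limit of the time-averages, while the conditions $(\mathrm C_p)$ decide whether and how fast it is approached. The Gaussian regime can be tested by one eigenvalue computation.

Three questions are not settled here. We give no necessary and sufficient condition for observers that are not admissible. When $\gamma\ge0$ and $(\mathrm C_p)$ holds, we do not describe which initial conditions outside $x^\star+\cR$ share the rate of the reachable ones. Finally, we do not identify the limit distribution of the error when $(\mathrm C_2)$ fails.

\appendices
\section{Proof of Theorem~\ref{thm:rates}}

We extend the i.i.d.\ coefficients to all $k\in\mathbb Z$, and let $\F_k$ be generated by those at times $0,\dots,k-1$. Let $y_m^v(k)$, $k\ge m$, solve~\eqref{eq:y} with value $v$ at time $m$, and put
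\begin{align*}
S_m^v(k)&=\sum_{m\le\ell<k}\omega(\ell)Cy_m^v(\ell),\\
D_m^v(k)&=L(k)y_m^v(k)+G\xi(k),\\
M_m^v(k)&=\sum_{m\le\ell<k}D_m^v(\ell).
\end{align*}
An omitted subscript or superscript is equal to zero. Thus $s=S^z$ with $z=x(0)-x^\star$. The process $M_m^v$ is a martingale, and the definition of $L$ gives
\begin{equation}\label{eq:gordin}
M_m^v(k)=S_m^v(k)+Gy_m^v(k)-Gv .
\end{equation}
We write $M^*(N)=\max_{k\le N}|M(k)|$. The variable $J$ is uniform on $\{0,\dots,n\}$ and independent of the coefficients.

We use the Burkholder--Davis--Gundy inequality~\cite{Davis,MR}. For $1\le p\le2$ and every martingale $Z$ in a Hilbert space with $Z_0=0$,
\begin{equation}\label{eq:bdg}
\Exp\Big(\sum_{k<N}\|Z_{k+1}-Z_k\|^2\Big)^{p/2}\le K\,\Exp\max_{k\le N}\|Z_k\|^p,
\end{equation}
where $K$ depends only on $p$.

Our first lemma states that $J$ random steps can imitate a reset of the state to zero, uniformly in the starting point.

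\begin{lemma}[Reset]\label{lem:reset}
There is $\delta\in(0,1)$ such that, for every $z\in\R^n$ and every affine map $F$ from $\R^n\times\R^d$ to a normed space,
\[
\Prob\big(\|F(y^z(J),S^z(J))\|\ge\delta\|F(0,Gz)\|\big)\ge\delta .
\]
\end{lemma}
\begin{IEEEproof}
Composing $F$ with a norming functional of $F(0,Gz)$, we may assume that $F$ is real. Let $\sum_{j=0}^nc_jt^j$ be the characteristic polynomial of $\bar P$ divided by its value at $1$. Then $\sum_jc_j=1$ and $\sum_jc_j\bar P^j=0$. Since $\Exp[y^z(j)]=\bar P^jz$ and $\Exp[S^z(j)]=G(I-\bar P^j)z$, we get
\[
F(0,Gz)=\sum_{j=0}^nc_j\,\Exp\big[F(y^z(j),S^z(j))\big].
\]
So $Z=F(y^z(J),S^z(J))$ satisfies $|F(0,Gz)|\le(n+1)\max_j|c_j|\,\Exp|Z|$.

Whatever $F$ and $z$ are, $Z$ lies in the span of $1$ and of the entries of $\Phi(J,0)$, $y(J)$, $S(J)$, and $\sum_{\ell<J}\omega(\ell)\Phi(\ell,0)$. This is a finite-dimensional subspace of $L^1$. Its unit sphere is compact, hence uniformly integrable. Therefore $\Prob(|Z|\ge\Exp|Z|/2)$ is bounded below by a positive constant on this subspace.
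\end{IEEEproof}

\begin{lemma}[Maximal inequalities]\label{lem:max}
Let $t>0$ and $N\ge0$.

(a) Let $F_0,\dots,F_N$ be random affine maps from $\R^n$ to finite-dimensional normed spaces, with $F_m$ determined by the coefficients at times $\ge m$. Then
\begin{multline*}
\Prob\big(\max_m\|F_m(0)\|>t\big)\\
\le\delta^{-1}\Prob\big(\max_m\|F_m(y_{-J}(m))\|>\delta t\big).
\end{multline*}

(b) For all $z\in\R^n$ and $\sigma\in\R^d$,
\[
\Prob(|\sigma+Gz+S(N)|>t)\le\delta^{-1}\Prob(|\sigma+S^z(N+J)|>\delta t).
\]

(c) If $\Prob(|S(k)|>t)\le1/2$ for all $k\le N$, then
\[
\Prob(M^*(N)>2t)\le2\delta^{-1}\Prob(|S(N+J)|>\delta t).
\]
\end{lemma}
\begin{IEEEproof}
(a) Decompose the event on the left according to the largest $m$ with $\|F_m(0)\|>t$. The $m$-th piece and the map $F_m$ are jointly independent of $y_{-J}(m)$. This vector has the law of $y(m+J)$, which is a mixture over $z$ of the laws of $y^z(J)$. By Lemma~\ref{lem:reset}, given the $m$-th piece, $\|F_m(y_{-J}(m))\|>\delta t$ with probability at least $\delta$. It remains to sum over $m$.

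(b) The coefficients shifted by $J$ are i.i.d.\ and independent of $(y^z(J),S^z(J))$. Condition on them and apply Lemma~\ref{lem:reset} to $F(v,\sigma')=\sigma+\sigma'+S_J^v(J+N)$.

(c) Let $k\le N$ be the first time at which $|M(k)|=|S(k)+Gy(k)|>2t$. Given $\F_k$, apply (b) with $\sigma=S(k)$, $z=y(k)$, and $N-k$ in place of $N$. The left side of (b) is at least $1/2$. Thus $|S(N+J)|>\delta t$ with conditional probability at least $\delta/2$.
\end{IEEEproof}

In the next two lemmas, $b(k)$ is either $k^{1/p}$ with $1\le p<2$, or $(k\log\log(k+15))^{1/2}$.

\begin{lemma}[Zero--one law]\label{lem:01}
Let $z\in\R^n$. If $S^z(k)=O(b(k))$ with positive probability, then $M(k)=O(b(k))$ almost surely. If $S^z(k)/k$ converges with positive probability, then $M(k)/k$ converges almost surely.
\end{lemma}
\begin{IEEEproof}
Fix one of the two properties, and let $h(v)$ be the probability that $S^v$ has it. The property is unaffected by deleting finitely many initial summands. By the Markov property and L\'evy's zero--one law, $h(y^z(k))\to1$ almost surely on the event that $S^z$ has the property. Hence $\sup_vh(v)=1$.

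Let $\mathcal A$ be the random set of those $v$ for which $S_J^v(J+\cdot)$ has the property. It is empty or an affine subspace, and it depends only on the coefficients shifted by $J$. If $0\notin\mathcal A$, some real affine function vanishes on $\mathcal A$ and equals $1$ at $0$. Lemma~\ref{lem:reset} then gives, for every $w$,
\[
1-h(w)=\Prob(y^w(J)\notin\mathcal A)\ge\delta\,(1-h(0)).
\]
So $h(0)=1$, that is, $S$ has the property almost surely.

To pass to $M$, put $\Delta(k)=\max_{0\le j\le n}|S(k+j)-S(k)|$. Lemma~\ref{lem:reset} with $F(v,\sigma)=\sigma$ gives $\Prob(\Delta(k)\ge\delta|Gy(k)|\mid\F_k)\ge\delta$. For $t>0$, let $B_k=\{\Delta(k)>\delta tb(k)\}$. Then $\Prob(B_k\mid\F_k)\ge\delta$ whenever $|Gy(k)|>tb(k)$. Now $\Prob(\bigcup_{\ell\ge k}B_\ell\mid\F_k)$ tends almost surely to the indicator that infinitely many $B_\ell$ occur. Therefore
\[
\limsup_k\frac{|Gy(k)|}{b(k)}\le\frac1\delta\limsup_k\frac{\Delta(k)}{b(k)} .
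\]
The right side is finite for the first property. It is zero for the second, with $b(k)=k$. We conclude by~\eqref{eq:gordin}.
\end{IEEEproof}

\begin{lemma}[Tail bounds]\label{lem:tail}
If $M(k)=O(b(k))$ almost surely, there are $K_0<\infty$ and a summable sequence $r_j\ge0$ such that
\[
\Prob\big(M^*(2^i)>K_0b(2^j)\big)\le2^{i-j}r_j,\qquad0\le i\le j .
\]
\end{lemma}
\begin{IEEEproof}
Apply Lemma~\ref{lem:max}(a) to $F_m(v)=(M_m^v(k)/b(k))_{m<k\le N}$, with the maximum norm. For $v=y_{-J}(m)$ we have $M_m^v(k)=M_{-J}(k)-M_{-J}(m)$, and $M_{-J}(k)=O(b(k))$ almost surely. Letting $N\to\infty$ and then $t\to\infty$, we find that
\[
W=\sup_{0\le m<k}|M_m(k)|/b(k)
\]
is almost surely finite. Choose $K_1$ with $\Prob(W\le K_1)>0$, and put $K_0=K_1\sup_kb(2k)/b(k)$.

Let $B_j$ be the event that $|M_m(k)|\le K_0b(2^j)$ for all $2^j\le m<k\le2^{j+1}$. These events are independent, and all contain $\{W\le K_1\}$. Hence $r_j=-\log\Prob(B_j)$ is summable. The interval $[2^j,2^{j+1}]$ splits into $2^{j-i}$ intervals of length $2^i$, which carry independent copies of $M^*(2^i)$. So the probability $q$ in the statement satisfies $e^{-r_j}\le(1-q)^{2^{j-i}}\le e^{-2^{j-i}q}$.
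\end{IEEEproof}

The central step converts a bound on the martingale into stability of the matrix products. It is the only lemma that uses admissibility.

\begin{lemma}[Two square functions]\label{lem:key}
Let the observer be admissible and let $1\le p\le2$. If $\liminf_{N}N^{-p}\,\Exp[M^*(N)^p]=0$, then $(\mathrm C_p)$ holds.
\end{lemma}
\begin{IEEEproof}
Fix $N$. For $0\le m\le N$, let $F_m(v)$ be the vector in the Euclidean space $(\R^d)^N$ whose $k$-th block is $D_m^v(k)$ for $m\le k<N$, and zero for $0\le k<m$. Put $Y_m=F_m(0)$. For all $m$,
\[
\|F_m(y_{-J}(m))\|^2\le\sum_{-J\le k<N}|D_{-J}(k)|^2,
\]
and the right side has the law of $\sum_{0\le k<N+J}|D(k)|^2$. Integrating Lemma~\ref{lem:max}(a) and applying~\eqref{eq:bdg} to $M$, we obtain
\begin{equation}\label{eq:first}
\Exp\max_m\|Y_m\|^p\le K\,\Exp[M^*(N+n)^p].
\end{equation}

The difference $Y_m-Y_{m+1}$ has block $G\xi(m)$ in position $m$, and blocks $L(k)\Phi(k,m+1)\xi(m)$ in positions $k>m$. It is centered given the coefficients at times $>m$. Thus $Y_N=0,Y_{N-1},\dots,Y_0$ is a martingale, to which we apply~\eqref{eq:bdg}. Its squared increments add up to a sum of at most $N^2$ squared norms of blocks. For that many numbers $t_l\ge0$, H\"older's inequality gives $\sum t_l^p\le N^{2-p}(\sum t_l^2)^{p/2}$. With
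\[
\alpha_i=\Exp|L(i+1)\Phi(i+1,1)\xi(0)|^p,
\]
we deduce from~\eqref{eq:first} that
\begin{multline*}
N\,\Exp|G\xi(0)|^p+\sum_{i=0}^{N-2}(N-1-i)\alpha_i\\
\le KN^{2-p}\,\Exp[M^*(N+n)^p].
\end{multline*}
The right side is $o(N^2)$ along a subsequence. Hence $\Exp|G\xi(0)|^p$ and all the $\alpha_i$ are finite, and
\begin{equation}\label{eq:cesaro}
\liminf_{N\to\infty}\frac1N\sum_{i<N}\alpha_i=0 .
\end{equation}

Put $\alpha_i'=\Exp|\Phi_\X(i+1,1)\xi_\X(0)|^p$. We claim that
\begin{equation}\label{eq:compare}
\sum_{i<N}\alpha_i'\le K\Big(1+\sum_{i<N+n}\alpha_i\Big).
\end{equation}
Suppose first that the observer is non-telescoping. Let $U_j$ be the set of $v\in\X$ such that $L(i)\Phi_\X(i,0)v=0$ almost surely for all $0\le i<j$. Then $v\in U_{j+1}$ if and only if $L(0)v=0$ and $P_\X(0)v\in U_j$ almost surely. These subspaces decrease, and they stabilize within $n$ steps at an invariant subspace on which $L(0)$ vanishes. So $U_n=\{0\}$, and by equivalence of norms
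\[
|v|\le K\sum_{j<n}\Exp|L(j)\Phi_\X(j,0)v|,\qquad v\in\X .
\]
Independence and Jensen's inequality give $\alpha'_i\le K\sum_{j<n}\alpha_{i+j}$, and~\eqref{eq:compare} follows.

For the global observer, $G$ is invertible and $L(k)=G(P(k)-\bar P)$. The vectors $v_i=\Phi(i+1,1)\xi(0)$ therefore satisfy
\[
v_i=\bar P^i\xi(0)+\sum_{j<i}\bar P^{\,i-1-j}G^{-1}L(j+1)v_j .
\]
Since $\sum_i\|\bar P^i\|<\infty$ and $\Exp|\xi(0)|^p<\infty$, the inequalities of Minkowski and Young give~\eqref{eq:compare} again.

Finally, the span of the supports of $\Phi(i+1,1)\xi(0)$, $0\le i<j$, grows strictly with $j$ until it is invariant. It thus equals $\cR$ for $j=n$. Consequently, every linear map $B$ on $\X$ satisfies $\|B\|\le K\sum_{j<n}\Exp|B\Phi_\X(j+1,1)\xi_\X(0)|$. Taking for $B$ an independent copy of $\Phi_\X(k,0)$ yields
\[
\Exp\|\Phi_\X(k,0)\|^p\le K\sum_{j<n}\alpha'_{k+j}.
\]
This is finite for $k=1$. By~\eqref{eq:cesaro} and~\eqref{eq:compare}, it is smaller than $1$ for some $k\ge1$. As $\alpha_0'$ is finite too, $(\mathrm C_p)$ holds.
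\end{IEEEproof}

We can now prove the theorem. The implication from item 2 to item 3 is immediate.

\emph{Item 1 implies items 2 and 4.} Assume $(\mathrm C_p)$ for some $1\le p\le2$, with an arbitrary observer. By submultiplicativity, $\Exp\|\Phi_\X(k,0)\|^p$ decays exponentially. Hence
\[
\tilde y(k)=\sum_{m<k}\Phi_\X(k,m+1)\xi_\X(m)
\]
converges almost surely and in $L^p$. It defines a centered, stationary, and ergodic solution of~\eqref{eq:y} on $\X$. The variables $\tilde D(k)=L(k)\tilde y(k)+G\xi(k)$ are stationary and ergodic martingale differences in $L^p$. Let $\tilde M(k)=\sum_{0\le\ell<k}\tilde D(\ell)$.

For $z\in\cR$, the differences $y^z_\X(k)-\tilde y(k)=\Phi_\X(k,0)(z_\X-\tilde y(0))$ have summable $L^p$ norms. By~\eqref{eq:gordin},
\begin{equation}\label{eq:approx}
\sup_k\big|S^z(k)-\tilde M(k)+G\tilde y(k)\big|\in L^p .
\end{equation}
The Borel--Cantelli lemma gives $\tilde y(k)=o(k^{1/p})$ almost surely. The ergodic theorem gives $\tilde M(k)/k\to0$ almost surely and in $L^p$. This proves item 4, and also item 2 for $p=1$.

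For $1<p<2$, split $\tilde D(k)$ according to whether $|\tilde D(k)|\le k^{1/p}$, and center both parts conditionally. Divided by $k^{1/p}$, the small parts have summable second moments and the large parts have summable first moments, because $\tilde D(0)\in L^p$. So $\sum_k\tilde D(k)/k^{1/p}$ converges almost surely, and Kronecker's lemma proves item 2.

If $\gamma<0$, then $\|\Phi(k,0)\|$ decays exponentially almost surely~\cite{FK}. Then $S^z(k)-S(k)$ is almost surely bounded for every $z\in\R^n$, which gives the extension in Proposition~\ref{prop:all}.

\emph{Item 3 implies item 1.} Lemmas~\ref{lem:01} and~\ref{lem:tail} apply with $b(k)=k^{1/p}$. Integrating the tail bound over dyadic ranges, we get
\begin{equation}\label{eq:ui}
\Exp\big(2^{-i}M^*(2^i)^p-K_0^p\big)^+\le K_0^p\sum_{j\ge i}r_j\longrightarrow0 .
\end{equation}
If $p>1$, then $\Exp[M^*(2^i)^p]=O(2^i)=o(2^{ip})$, and Lemma~\ref{lem:key} applies.

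If $p=1$, then~\eqref{eq:ui} shows that the variables $2^{-i}M^*(2^i)$ are uniformly integrable. By Lemma~\ref{lem:01}, $M(k)/k$ has an almost sure limit $\zeta$, and along $k=2^i$ the convergence also holds in $L^1$. For every $m$ we get $\Exp[\zeta\mid\F_m]=\lim_i2^{-i}M(m)=0$, so $\zeta=0$. Thus $2^{-i}M^*(2^i)\to0$ almost surely and in $L^1$, and Lemma~\ref{lem:key} applies again.

\emph{Item 4 implies item 1.} This argument is valid for $1\le p\le2$. Integrating Lemma~\ref{lem:max}(b) with $\sigma=0$ gives $\Exp|S(N)|^p=o(N^p)$. Hence $t_N=2\max_{k\le N}\Exp|S(k)|=o(N)$. By Markov's inequality, Lemma~\ref{lem:max}(c) applies to every $t>t_N$, so
\[
\Exp[M^*(N)^p]\le(2t_N)^p+K\,\Exp|S(N+J)|^p=o(N^p).
\]
Lemma~\ref{lem:key} completes the proof.

\section{Proof of Theorem~\ref{thm:gauss}}

Assume $(\mathrm C_2)$, with an arbitrary observer. Since $\tilde y(k)$ is centered and independent of the coefficients at time $k$, its covariance is $\Sigma$, and the covariance of $\tilde D(k)$ is $\bar\omega^2\Gamma$. Real stationary ergodic martingale differences with finite variance $\sigma^2$ satisfy the central limit theorem with variance $\sigma^2$~\cite{Bill}. They also satisfy the law of the iterated logarithm with constant $\sigma$~\cite{Stout}. Applying these results to $c^\top\tilde D(k)$ and using~\eqref{eq:approx}, we obtain item 2. The extension to all initial conditions when $\gamma<0$ follows as before, and this completes the proof of Proposition~\ref{prop:all}.

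Item 2 implies items 3, 4, and 5, and we have already shown that item 5 implies item 1. For items 3 and 4, we first prove that each of them implies
\begin{equation}\label{eq:goal}
(\mathrm C_1)\quad\text{and}\quad\liminf_{\ell\to\infty}\Exp|M(\ell)|/\sqrt\ell<\infty .
\end{equation}

\emph{Item 3 implies~\eqref{eq:goal}.} By Lemma~\ref{lem:max}(b), the sequence $S(N)/\sqrt N$ is tight. By part (c), so is $M^*(N)/\sqrt N$. By part (a), applied to $F_m(v)=(M_m^v(k))_{m<k\le N}$, so is $W_N/\sqrt N$, where $W_N=\max_{0\le m<k\le N}|M_m(k)|$.

Choose $K_0$ such that $\Prob(W_N>K_0\sqrt N)\le1/2$ for all $N$. The variable $W_{i\ell}$ dominates the maximum of $i$ independent copies of $M^*(\ell)$. Hence
\[
\Prob\big(M^*(\ell)>K_0\sqrt{i\ell}\big)\le(\log2)/i,\qquad i,\ell\ge1 .
\]
Integration gives $\Exp[M^*(\ell)]\le K\sqrt\ell$, and Lemma~\ref{lem:key} gives $(\mathrm C_1)$.

\emph{Item 4 implies~\eqref{eq:goal}.} Apply Lemmas~\ref{lem:01} and~\ref{lem:tail} with $b(k)=(k\log\log(k+15))^{1/2}$. Since $b(2^{j+1})\le K2^{3(j-i)/4}b(2^i)$ for $j\ge i$, we have
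\[
\varepsilon_i:=\Exp\Big(\frac{M^*(2^i)}{b(2^i)}-K_0\Big)^+\le K\sum_{j\ge i}2^{-(j-i)/4}r_j .
\]
So $\sum_i\varepsilon_i<\infty$. In particular $\Exp[M^*(2^i)]=O(b(2^i))$, and $(\mathrm C_1)$ holds by Lemma~\ref{lem:key}. Moreover, $\varepsilon_i\le1/i$ for infinitely many $i$.

For such an $i\ge2$, let $N=2^i$, let $q$ be the largest power of two not exceeding $\log_2i$, and let $\ell=N/q$. The vectors $M_{r\ell}((r+1)\ell)$, $0\le r<q$, are independent copies of $M(\ell)$. Their sum differs from $M(N)$ by
\[
\sum_{r<q}\ \sum_{r\ell\le k<(r+1)\ell}L(k)\Phi_\X(k,r\ell)\,y_\X(r\ell).
\]
Under $(\mathrm C_1)$, the numbers $\Exp|y_\X(k)|$ are bounded and the numbers $\Exp\|\Phi_\X(k,0)\|$ are summable. So this difference has $L^1$ norm at most $Kq$.

Select a coordinate in which the copies, denoted by $Z_r$, satisfy $\Exp|Z_r|\ge\Exp|M(\ell)|/d$. The function $\varphi(t)=(|t|-K_0b(N))^+$ is even, convex, and $1$-Lipschitz. Therefore
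\[
\Exp\,\varphi\Big(\sum_rZ_r\Big)\le b(N)/i+Kq .
\]
For a lower bound, let $(Z'_r)$ be an independent copy of $(Z_r)$. The differences $Z_r-Z_r'$ are independent and symmetric, so their signs can be taken to be fair and independent of their absolute values. All signs are positive with probability $2^{-q}$. Also $\Exp|Z_r-Z'_r|\ge\Exp|Z_r|$, because $Z_r'$ is centered. Convexity then gives
\begin{align*}
\Exp\,\varphi\Big(\sum_rZ_r\Big)&\ge\Exp\,\varphi\Big(\frac12\sum_r(Z_r-Z'_r)\Big)\\
&\ge2^{-q}\varphi\Big(\frac q2\,\Exp|Z_0|\Big).
\end{align*}
Since $2^q\le i$, the two bounds imply
\[
\frac q2\,\Exp|Z_0|\le(K_0+1)b(N)+Kiq\le K\sqrt{Nq}.
\]
Hence $\Exp|M(\ell)|\le K\sqrt\ell$. As $\ell\to\infty$ with $i$, this proves~\eqref{eq:goal}.

\emph{Condition~\eqref{eq:goal} implies item 1.} Under $(\mathrm C_1)$, the processes $\tilde y$, $\tilde D$, and $\tilde M$ are well defined, and
\begin{equation}\label{eq:diff}
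\tilde D(k)-D(k)=L(k)\Phi_\X(k,0)\tilde y(0)
\end{equation}
has summable $L^1$ norms. So $\Exp|\tilde M(N)|\le K\sqrt N$ along a subsequence. Burkholder's weak-type inequality~\cite{Burk} states that a real martingale $Z$ with $Z_0=0$ satisfies
\[
t\,\Prob\Big(\sum_{k<N}(Z_{k+1}-Z_k)^2>t^2\Big)\le K\,\Exp|Z_N|
\]
with an absolute constant $K$. Applied to each coordinate of $\tilde M$, it shows that $N^{-1}\sum_{k<N}|\tilde D(k)|^2$ is tight along the subsequence. By the ergodic theorem, this average tends almost surely to $\Exp|\tilde D(0)|^2\in[0,\infty]$. The limit is therefore finite.

The vector $\tilde y(0)$ is centered and independent of the coefficients at times $\ge0$. By~\eqref{eq:diff}, $D(k)$ is thus the conditional expectation of $\tilde D(k)$ given these coefficients. Jensen's and Doob's inequalities yield
\[
\Exp[M^*(N)^2]\le4N\,\Exp|\tilde D(0)|^2,
\]
and Lemma~\ref{lem:key} with $p=2$ gives $(\mathrm C_2)$.

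\end{document}
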